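\documentclass[runningheads]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[all]{xy}
\usepackage{hyperref}

\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BV}{\mathbb{V}}
\newcommand{\BN}{\mathbb{N}}
\newcommand{\EDG}{\textbf{EDG}}
\newcommand{\lr}[1]{\langle #1 \rangle}
\renewcommand{\phi}{\varphi}

\begin{document}
\title{A Short Completeness Proof for Epistemic Logic with Global Partial Dependency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Completeness Proof for Global Partial Dependency}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of Xinyu Wang's soundness and strong completeness theorem for $\EDG$, the epistemic logic of global partial dependency over countable sets of propositions and variables. The original proof constructs value assignments by recursion and distributes them over the canonical model by comparing well orders. We define the values by one explicit formula, and need neither a larger language nor the Axiom of Choice. In our model the named variables take only the values $0$ and $1$, and there is a single unnamed variable.
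\end{abstract}

\section{Introduction}

Epistemic logics of ``knowing value'' \cite{WangFan,Eijck} have led to logics in which an agent knows how variables are related. Ding \cite{Ding} treats functional dependency. X. Wang \cite{Wang} treats \textit{partial} dependency: $Y$ depends on $X$ if both can change while all other variables keep their values. This notion has a global version, which compares any two physically possible worlds, and a local version, in which one of the two is the current world. The Axiomatization Theorem of \cite[Theorem 5]{Wang} provides a sound and strongly complete proof system for the language $\EDG$ of the global version.

The difficulty in completeness is to give values to the variables. Every dependency asserted by a maximal consistent set needs a witnessing pair of worlds, and worlds taken from different pairs must not witness any unwanted dependency. The proof in \cite{Wang}, the only one known to us, starts with one world for each maximal consistent set. For each class of physically possible worlds, it builds a family of assignments by recursion, well-orders both the family and the class, and matches them in three cases according to which runs out first.

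We show that no matching is needed. A world will be a triple $(s,W,b)$, where $s$ is a maximal consistent set, $W$ is a set of variables which $s$ allows to change together, and $b$ is a bit. Flipping $b$ changes exactly the variables in $W$, which supplies the required pairs. One unnamed variable records $W$, so that two worlds with different $W$ witness nothing. The dependency case of the Truth Lemma can then be read off from the axioms.

Two ingredients are borrowed. The use of one pair of assignments for each $W$ comes from \cite{Wang}. Triples of this shape, with values that encode the set of variables, come from Ding's completeness proof for functional dependency \cite[Section 3]{Ding}. Our contribution is to adapt that device so that it replaces the whole assignment procedure of \cite{Wang}. Remark \ref{conre} makes the comparison in detail.

Section \ref{preli} recalls the logic, and Section \ref{examp} shows the idea on four worlds. Section \ref{axiom} proves the theorem, assuming only Lindenbaum's Lemma and the Boolean properties of maximal consistent sets. Section \ref{concl} concludes.

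\section{Preliminaries}\label{preli}

The language, models and semantics are those of \cite{Wang}. Since only the global modality occurs here, we write $\D$ for the $\D_g$ of that paper.

\begin{definition}[Language $\EDG$]
Let $\BP$ and $\BV$ be countable, possibly finite, sets of propositions and of variables. Formulae are generated by
\[
  \phi::=\top\mid p\mid\neg\phi\mid(\phi\land\phi)\mid\K\phi\mid\G\phi\mid\D(X,Y),
\]
with $p\in\BP$ and with $X,Y\subseteq\BV$ finite. The other connectives are abbreviations.
\end{definition}

From now on $X$, $Y$ and $W$ range over finite subsets of $\BV$, and $\Box$ stands for either $\K$ or $\G$.

\begin{definition}[Model]
A model is a tuple $\M=\lr{S,T,V,U,\sim_i,\approx}$ consisting of:
\begin{itemize}
  \item a set $S$ of worlds, with a valuation $T:S\times\BP\to\{0,1\}$;
  \item a countable set $V\supseteq\BV$, with an assignment $U:S\times V\to\BN$;
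  \item two equivalence relations $\sim_i$ and $\approx$ on $S$.
\end{itemize}
We call the variables in $\BV$ named and those in $V\setminus\BV$ unnamed.\footnote{Some examples in \cite{Wang} additionally tie a variable to the truth value of a proposition. That optional condition is not part of the Axiomatization Theorem, there or here.}
\end{definition}

The relation $\sim_i$ represents the agent's uncertainty, and $\approx$ links worlds that obey the same physical laws.

\begin{definition}[Difference and Evidence]
The difference of two worlds $u,v$ is
\[
  \delta(u,v)=\{x\in V\mid U(u,x)\neq U(v,x)\}.
\]
An evidence of $\lr{X,Y}$ is a subset of $X\cup Y$ that meets both $X$ and $Y$.
\end{definition}

In particular, an evidence is nonempty and finite, and contains only named variables.

\begin{definition}[Semantics]
The clauses for $\top$, $\neg$ and $\land$ are classical, and:
\[
\begin{array}{|lcl|}
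  \hline
  \M,w\vDash p & \iff & T(w,p)=1\\
  \M,w\vDash\K\phi & \iff & \M,u\vDash\phi\text{ for all }u\sim_i w\\
  \M,w\vDash\G\phi & \iff & \M,u\vDash\phi\text{ for all }u\approx w\\
  \M,w\vDash\D(X,Y) & \iff & \delta(u,v)\text{ is an evidence of }\lr{X,Y}\text{ for some }u\approx v\approx w\\
  \hline
\end{array}
\]
We write $\Gamma\vDash\phi$ if $\phi$ holds at every world of every model at which all of $\Gamma$ holds.
\end{definition}

Unfolded, the last clause says that $u$ and $v$ agree on $V\setminus(X\cup Y)$, differ somewhere in $X$, and differ somewhere in $Y$. This is the clause in \cite[Definition 3]{Wang}.

\section{Example}\label{examp}

Let $x,y\in\BV$ be distinct. One laboratory performs two experiments which differ only in $x$, and a second laboratory performs two which differ only in $y$. An unnamed variable $h$ records the laboratory:
\[
\xymatrix@C=3pc{
\txt{$x=0$\\$y=0$\\$h=0$}\ar@{-}[r]|{\approx} &
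\txt{$x=1$\\$y=0$\\$h=0$}\ar@{-}[r]|{\approx} &
\txt{$x=0$\\$y=0$\\$h=1$}\ar@{-}[r]|{\approx} &
\txt{$x=0$\\$y=1$\\$h=1$}
}
\]
Both relations are universal, and all other variables and all propositions have value $0$.

The second and fourth worlds differ in both $x$ and $y$. They do not witness $\D(\{x\},\{y\})$, however, because they also differ in $h$. The only nonempty differences that avoid $h$ are $\{x\}$ and $\{y\}$, so putting the two pairs into one $\approx$ class has created no new dependency. Our canonical model will have one such laboratory for each set $W$ that is needed.

\section{Axiomatization}\label{axiom}

The proof system uses the following abbreviation from \cite{Wang}. We add the case $W=\emptyset$, which does not occur in the axioms.

\begin{definition}[$\Q(W)$]
Let $\Q(\emptyset)=\top$, let $\Q(W)=\D(W,W)$ if $|W|=1$, and let
\[
  \Q(W)=\bigwedge_{\emptyset\neq Z\subsetneq W}\D(Z,W\setminus Z)\qquad\text{if }|W|\geqslant 2.
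\]
\end{definition}

As usual, $\Gamma\vdash\phi$ means that $\gamma\to\phi$ is provable for some finite conjunction $\gamma$ of members of $\Gamma$.

\begin{theorem}[Axiomatization, X. Wang]\label{axith}
For the system below, every set $\Gamma$ of $\EDG$-formulae and every $\EDG$-formula $\phi$, we have $\Gamma\vdash\phi$ iff $\Gamma\vDash\phi$.
\[
\begin{array}{|r|l|}
\hline
  \text{TAUT} & \text{instances of propositional tautologies}\\
  \text{MP} & \phi,\ \phi\to\psi\ /\ \psi\\
  \text{NEC for }\Box & \phi\ /\ \Box\phi\\
  \text{DIST for }\Box & \Box(\phi\to\psi)\to(\Box\phi\to\Box\psi)\\
  \text{T for }\Box & \Box\phi\to\phi\\
  \text{4 for }\Box & \Box\phi\to\Box\Box\phi\\
  \text{5 for }\Box & \neg\Box\phi\to\Box\neg\Box\phi\\
  \text{Q for }\D & \D(X,Y)\leftrightarrow\bigvee\limits_{\emptyset\neq X'\subseteq X,\ \emptyset\neq Y'\subseteq Y}\Q(X'\cup Y')\quad(X,Y\neq\emptyset)\\
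  \text{E for }\D & \D(\emptyset,X)\leftrightarrow\bot\ \text{ and }\ \D(X,\emptyset)\leftrightarrow\bot\\
  \text{4 for }\D & \D(X,Y)\to\G\D(X,Y)\\
\hline
\end{array}
\]
\end{theorem}

Each set $X'\cup Y'$ in axiom Q is an evidence of $\lr{X,Y}$, and each evidence $W$ has this form, since $W=(W\cap X)\cup(W\cap Y)$. If $X$ or $Y$ is empty, there is no evidence. Hence, reading an empty disjunction as $\bot$, axioms Q and E together are propositionally equivalent to the schema
\begin{equation}\label{qe}
  \D(X,Y)\leftrightarrow\bigvee\{\Q(W)\mid W\text{ is an evidence of }\lr{X,Y}\}.
\end{equation}

\subsection{Soundness}

The axioms and rules for $\Box$ are sound because $\sim_i$ and $\approx$ are equivalence relations. Axiom 4 for $\D$ is valid because the truth of $\D(X,Y)$ depends only on the $\approx$ class. It remains to check (\ref{qe}).

Suppose that $u,v$ witness $\D(X,Y)$, so that $W=\delta(u,v)$ is an evidence of $\lr{X,Y}$. It is also an evidence of $\lr{W,W}$, and of $\lr{Z,W\setminus Z}$ whenever $\emptyset\neq Z\subsetneq W$. Thus $u,v$ witness every conjunct of $\Q(W)$.

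Conversely, suppose that $\Q(W)$ holds for an evidence $W$ of $\lr{X,Y}$. Then $\Q(W)$ has a conjunct $\D(X',Y')$ with $X'\subseteq X$ and $Y'\subseteq Y$. If $|W|=1$, it is $\D(W,W)$. Otherwise it is $\D(Z,W\setminus Z)$, where $Z=W\setminus Y$ if this set is nonempty, and $Z$ is a singleton in $W\cap X$ if $W\subseteq Y$. Every evidence of $\lr{X',Y'}$ is an evidence of $\lr{X,Y}$, so $\D(X,Y)$ holds.

\subsection{Completeness}

For maximal consistent sets (MCSs) $s$ and $t$, write $s\equiv_\Box t$ if they contain the same formulae of the form $\Box\psi$. This is an equivalence relation. The next lemma is the usual one for S5 (cf.\ \cite[Chapter 4]{Blackburn}).

\begin{lemma}[Existence Lemma]\label{exile}
For every MCS $s$, we have $\Box\phi\in s$ iff $\phi\in t$ for all MCSs $t\equiv_\Box s$.
\end{lemma}

\begin{proof}
From left to right, use axiom T. Now let $\Box\phi\notin s$, and let $\Sigma$ consist of the members of $s$ of the form $\Box\psi$ or $\neg\Box\psi$. By axioms 4 and 5, $\Box\sigma\in s$ for all $\sigma\in\Sigma$. So $\Sigma\vdash\phi$ would give $\Box\phi\in s$ by NEC and DIST. Hence $\Sigma\cup\{\neg\phi\}$ extends to an MCS $t$, and $t\equiv_\Box s$. \qed
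\end{proof}

Fix an object $h\notin\BV$ and an injection $e:\BV\to\BN$. The code $\#W=\sum_{x\in W}2^{e(x)}$ determines the finite set $W$.

\begin{definition}[Canonical Model]\label{canon}
The worlds of $\M^C$ are the triples $(s,W,b)$ such that $s$ is an MCS, $\Q(W)\in s$ and $b\in\{0,1\}$. Its variables are $V=\BV\cup\{h\}$, with values
\[
  U((s,W,b),x)=
  \begin{cases}
    b & \text{if }x\in W,\\
    0 & \text{if }x\in\BV\setminus W,\\
    \#W & \text{if }x=h.
  \end{cases}
\]
Everything else depends on first components only: $T((s,W,b),p)=1$ iff $p\in s$, and two worlds are related by $\sim_i$ (by $\approx$) iff their first components are related by $\equiv_{\K}$ (by $\equiv_{\G}$).
\end{definition}

Every MCS $s$ occurs in a world, namely $(s,\emptyset,0)$.

\begin{lemma}[Truth Lemma]\label{trule}
For every formula $\phi$ and every world $w$ of $\M^C$ with first component $s$, we have $\M^C,w\vDash\phi$ iff $\phi\in s$.
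\end{lemma}

\begin{proof}
We use induction on $\phi$. The cases $\top$, $p$, $\neg$ and $\land$ are immediate. Since every MCS occurs in a world, the induction hypothesis shows that $\Box\psi$ holds at $w$ iff $\psi\in t$ for all $t\equiv_\Box s$. By Lemma \ref{exile}, this is equivalent to $\Box\psi\in s$.

Suppose $\D(X,Y)\in s$. By (\ref{qe}), $\Q(W)\in s$ for some evidence $W$ of $\lr{X,Y}$. Then $(s,W,0)$ and $(s,W,1)$ are worlds in the $\approx$ class of $w$, and their difference is $W$. So $\D(X,Y)$ holds at $w$.

Conversely, suppose that $u=(t,W,b)$ and $v=(t',W',b')$ witness $\D(X,Y)$ at $w$. The evidence $\delta(u,v)$ does not contain $h$, so $W=W'$. It is nonempty, so $b\neq b'$, and therefore $\delta(u,v)=W$. As $\Q(W)\in t$, (\ref{qe}) gives $\D(X,Y)\in t$. By axiom 4 for $\D$, $\G\D(X,Y)\in t$. Since $s\equiv_{\G}t$, Lemma \ref{exile} gives $\D(X,Y)\in s$. \qed
\end{proof}

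If $\Gamma\nvdash\phi$, extend $\Gamma\cup\{\neg\phi\}$ to an MCS $s$. By Lemma \ref{trule}, the world $(s,\emptyset,0)$ satisfies $\Gamma$ and refutes $\phi$. This completes the proof of Theorem \ref{axith}. \qed

\medskip
The Axiom of Choice has not been used: the language is countable, so Lindenbaum's Lemma is proved along one fixed enumeration of the formulae.

\begin{remark}[Connection to Earlier Proofs]\label{conre}
As in \cite{Wang}, each nonempty $W$ with $\Q(W)\in s$ is realized by a pair of assignments, and different pairs are kept too far apart to witness anything. The following steps of that proof are no longer needed:
\begin{itemize}
  \item the passage to a language with infinitely many variables;
  \item the recursion along a well order that builds the assignments for each $\approx$ class (the Canonical Assignment Lemma);
  \item the well-ordering of each class and its comparison with the assignments;
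  \item the two repairs after that comparison, namely a default assignment for surplus worlds and copies of a chosen world for surplus assignments.
\end{itemize}
Definition \ref{canon} takes the place of all four.

In \cite[Section 3]{Ding}, the middle component of a triple is a set closed under the functional dependencies of one fixed MCS, and its code is carried by named variables. Here it is a difference, admitted by the condition $\Q(W)\in s$ on the triple itself, and its code is carried by $h$. Joining two-row tables without creating new interactions between rows is also an old technique of database theory; cf.\ \cite{BFH}.
\end{remark}

\subsection{The Unnamed Variable}

When $\BV$ is infinite, the construction in \cite{Wang} can be carried out with $V=\BV$. Theorem \ref{axith} does not ask for this, but our proof yields it as well. We also show that $h$ cannot be avoided in general.

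\begin{proposition}[Unnamed Variables]
The system of Theorem \ref{axith} is:
\begin{enumerate}
  \item strongly complete for models in which there is exactly one unnamed variable and all named variables take values in $\{0,1\}$;
  \item strongly complete for models with $V=\BV$, if $\BV$ is infinite;
  \item incomplete for models with $V=\BV$, if $\BV$ is finite and $|\BV|\geqslant 2$.
\end{enumerate}
\end{proposition}

\begin{proof}
For the first item, $\M^C$ is such a model.

For the second, delete $h$ from $\M^C$ and give $x\in\BV$ the value $2\cdot\#W+U((s,W,b),x)$ at $(s,W,b)$. Worlds with the same middle component have the same difference as before. Worlds with distinct middle components now have difference $\BV$, which is infinite and so is still not an evidence. Hence the same pairs witness each $\D(X,Y)$, and Lemma \ref{trule} remains true.

For the third, take distinct $x,y\in\BV$ and consider
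\[
  \D(\{x\},\{x\})\land\D(\{y\},\{y\})\to\D(\{x\},\BV\setminus\{x\}).
\]
This formula fails in the model of Section \ref{examp}, so by soundness it is not provable. Suppose its antecedent holds at a world of a model with $V=\BV$. Then neither $x$ nor $y$ is constant on the $\approx$ class of that world. Take $u,v$ in the class that differ in $x$. If they agree in $y$, a third world of the class differs from both in $y$, and it differs from at least one of them in $x$. In either case some pair differs in both $x$ and $y$. As $V=\BV$, this pair witnesses the consequent. \qed
\end{proof}

\section{Conclusions and Future Work}\label{concl}

Strong completeness of $\EDG$ follows from the usual S5 argument once each world carries a set of variables and a bit. The assignment $U$ makes no reference to $\sim_i$, so the same proof applies to countably many agents, each with its own S5 modality.

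We have not treated the local modality of \cite{Wang}, whose axiomatization is left open there. In our model a witnessing pair only has to lie somewhere in the $\approx$ class. For the local modality each world must itself belong to the pairs that witness its dependencies, so the pairs overlap and a further idea is needed.

\end{document}
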